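# Global Phase Locking and the Exact Condition for Synchrony in Directed Rings of Order-Preserving Excitatory Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study all orbits of a directed ring of pulse-coupled oscillators whose pulses preserve the order of phases. The response curves need not be weak, monotone, or equal. If the pulses are excitatory and compensate any differences in free period, a Lyapunov function forces all firing intervals to converge to a common limit. With transmission delays, the only alternative is that the ring ends up merely relaying its pulses. Convergence also holds for identical units whose response vanishes at both ends of the cycle and is negative at its beginning. Two consequences follow in the absence of delays. Identical excitatory rings of every size synchronize from almost all initial conditions if and only if the subthreshold response is strictly increasing. Leaky integrate-and-fire rings synchronize from almost all initial conditions for almost all input currents within an explicit tolerance that does not depend on the size, which is a ring version of Peskin's second conjecture.

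---

Many biological rhythms are produced by cells that communicate through brief pulses, and some of them, such as gaits and reentrant heartbeats, are modeled by cells connected in a loop. Two questions arise about any such circuit: which regimes can it sustain, and when is unison the only one that will be observed?

For identical integrate-and-fire units with all-to-all excitation, Mirollo and Strogatz [1] proved Peskin's conjecture [2] that almost every initial condition leads to synchrony. Peskin's second conjecture, that the units need only be nearly identical, has also been studied mainly with all-to-all coupling [3].

The simplest network with local feedback is the directed ring. Díaz-Guilera, Pérez, and Arenas [4] found its periodic patterns and their stability for a linear phase response. Vilar and Corral [5] introduced the notion of *capture*, and used it to obtain a sufficient condition for identical units to synchronize, namely that the response be positive and increasing. Their simulations show other final states when it is constant or decreasing. Further global results on cycles and trees concern curves of specially chosen shapes [6].

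Measured response curves, however, are seldom monotone, and they differ from cell to cell. For such curves the theory of rings has, to our knowledge, remained local. One lists the phase-locked modes and tests their linear stability [7–9]. This leaves open whether an orbit ever reaches one of them, or wanders quasiperiodically or chaotically instead.

In this Letter we settle that question for two broad classes of curves by exhibiting a Lyapunov function. Such functions are known for integrate-and-fire networks without leak [10], and a related functional is known for asymmetric chains of phase oscillators [11]. The present one holds at finite pulse strength and for nonlinear responses. We then derive a closed-form stability test, show that the condition of Ref. [5] is essentially necessary, and treat nonidentical units.

Take $N\ge2$ units, with indices modulo $N$. The phase $\phi_i$ grows at rate $1/T_i$. On reaching 1 the unit fires, resets to 0, and sends a pulse that reaches unit $i+1$ after a delay $\sigma_{i+1}\ge0$. A pulse changes the phase of unit $i$ to
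$$h_i(\phi)=\phi+\Delta_i(\phi).$$
We assume throughout that pulses *preserve order*. This means that for some $\phi_i^\star\in(0,1]$ the function $h_i$ is $C^1$ on $[0,\phi_i^\star]$, with
$$h_i(0)\ge0,\qquad h_i'>0,\qquad h_i(\phi_i^\star)=1 .$$
A pulse received at $\phi\ge\phi_i^\star$ fires the unit at once. As in Ref. [5], a pulse arriving at the instant its target fires has no further effect. An initial condition consists of the phases and, if there are delays, finitely many pulses in transit.

Write $T_0=\min_iT_i$ and $\sigma=\sum_i\sigma_i$. All statements about $\Delta_i$ refer to the subthreshold range $[0,\phi_i^\star]$. We consider two classes of rings.

**(I)** $\Delta_i\ge1-T_0/T_i$ for every $i$. The curves are otherwise arbitrary. For equal periods, this says only that the pulses are excitatory.

**(II)** The units are identical, $\phi^\star=1$, $\Delta(0)=0$, and $\Delta<0$ on some interval $(0,\phi_0)$. Elsewhere the sign of $\Delta$ is arbitrary.

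A *cycle* of a unit is the time span $(s,t]$ between two consecutive firings, and its length is an *interval*. Suppose a cycle contains exactly one pulse, arriving a time $x$ after its start. The *lag* from that pulse to the firing is
$$D_i(x)=T_i[1-h_i(x/T_i)]\qquad\text{for }x\le c_i\equiv T_i\phi_i^\star,$$
and $D_i(x)=0$ for $c_i\le x\le T_i$. The interval is $g_i(x)=x+D_i(x)>0$. A *wave* of period $P$, carrying an integer number $m\ge0$ of pulses, is a solution $x_i\in[0,T_i]$ of
$$g_i(x_i)=P\quad\forall i,\qquad \sigma+\sum_iD_i(x_i)=mP. \tag{1}$$
The value $x_i=0$ is understood as a limit. *Complete synchrony* means that all units fire simultaneously.

**Theorem 1.** *Assume (I) or (II). For every initial condition, the intervals of all units converge to a common limit $P$, with one possible exception: if $\sigma>0$ and every $\phi_i^\star<1$, all lags may tend to zero instead. If the intervals converge and no $\Delta_i$ is constant on a subinterval, the phase at which each unit receives its pulses converges modulo 1, so the orbit approaches a single wave.*

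For a wave with some positive lag, $0<x_i<T_i$ and $x_i\ne c_i$, put $\lambda_i=-D_i'(x_i)$. This equals $1+\Delta_i'$ where the lag is positive and 0 elsewhere. Let $r$ count the units with $\lambda_i>1$, and let
$$Q=m+\sum_i\frac{\lambda_i}{1-\lambda_i}.$$
We call such a wave *nondegenerate* if all $\lambda_i\neq1$ and $Q\ne0$.

**Theorem 2.** *A nondegenerate wave has $r$ unstable multipliers if $Q>0$, and $r-1$ if $Q<0$. It is asymptotically stable exactly when $r=0$, or $r=1$ and $Q<0$.*

*Suppose further that $\sigma=0$, all periods are equal, all $\phi_i^\star=1$, each $\Delta_i$ vanishes at 0 and is positive on $(0,1)$, and all waves with $P<T_0$ are nondegenerate. Then almost every orbit tends to synchrony if and only if none of these waves is stable.*

**Theorem 3.** *Assume (I) and $\sigma=0$.*

*(a) If every $\Delta_i$ is nondecreasing, every orbit reaches in finite time either complete synchrony or a wave with at least two positive lags.*

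*(b) Let the units be identical. If $\Delta$ is strictly increasing, then for every $N$ almost every orbit reaches complete synchrony. Otherwise, for every large $N$, an open set of orbits stays away from synchrony.*

*(c) Let the units obey Peskin's equation $\dot v_i=S_i-v_i$, with $S_i>1$, threshold 1, reset 0, and pulses that raise $v_i$ by a fixed $\varepsilon_i\in(0,1)$. For almost all currents satisfying*
$$S_{\max}-S_i\le\varepsilon_i\,(S_{\max}-1)\quad\forall i, \tag{2}$$
*almost every orbit reaches complete synchrony in finite time.*

The proof of Theorem 1 has four parts. The first shows that in class (I) every late cycle contains exactly one pulse. The second constructs the Lyapunov function. The third excludes an endless slow drift of the period, and the fourth treats class (II).

For the first part, note that (I) gives $g_i(x)\le T_0$ whenever $x\le T_0$. We claim that every unit fires in every window $(s,s+T_0]$ with $s\ge\sigma$. The fastest unit does so for all $s\geq 0$, because pulses never retard it. Suppose a pulse reaches unit $i$ at time $s+x$, with $0<x\le T_0$, and the unit has not yet fired in the window. Its phase is then at least $x/T_i$. By order preservation it fires no later than $s+g_i(x)\le s+T_0$. The claim thus passes from each unit to the next, the window shifting by one delay each time.

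Consequently every unit receives a pulse in each such window with $s\ge2\sigma$. A cycle without pulses lasts $T_i\ge T_0$, so there are finitely many of these. On the other hand, up to any time, the number of pulses received in the ring exceeds the number of completed cycles by at most $N$ plus the number initially in transit. Hence only finitely many cycles contain two or more pulses. All remaining cycles last at least $\min g_i>0$, which also shows that firings cannot accumulate.

We turn to the second part. Label the late firing times $t_i^n$, $i=1,\dots,N$, so that the pulse emitted at $t_{i-1}^n$ arrives in the cycle $(t_i^{n-1},t_i^n]$. Going around the ring shifts the labels by a fixed integer $m$, so that $t_0^n\equiv t_N^{n-m}$. Let $x_i^n$, $d_i^n=D_i(x_i^n)$ and $\tau_i^n=g_i(x_i^n)$ be the arrival time, lag and interval of that cycle. The time between two successive pulses is $\tau_{i-1}^{n+1}=d_i^n+x_i^{n+1}$. Therefore
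$$x_i^{n+1}-x_i^n=\tau_{i-1}^{n+1}-\tau_i^n,\qquad d_i^{n+1}-d_i^n=\tau_i^{n+1}-\tau_{i-1}^{n+1}. \tag{3}$$
Following one pulse around the ring gives
$$\sigma+\sum_id_i^n=\sum_{k=0}^{m-1}\tau_N^{n-k}\equiv mP_n , \tag{4}$$
where $m\ge0$ because $t_N^n\ge t_0^n$. If $m=0$, all delays and lags vanish, and the ring is completely synchronized with period $T_0$. From now on $m\ge1$.

Let $G_i(x)=\int_0^xg_i(s)\,ds$ and define
$$V_n=\sum_{i=1}^N\Big[G_i(x_i^n)-\tfrac12(\tau_i^n)^2\Big]+\tfrac12\sum_{k=0}^{m-1}(\tau_N^{n-k})^2 . \tag{5}$$
Writing $g_i(s)=(s+d_i^n)-[D_i(x_i^n)-D_i(s)]$ and integrating, we find
$$G_i(x_i^{n+1})-G_i(x_i^n)=\tfrac12(\tau_{i-1}^{n+1})^2-\tfrac12(\tau_i^n)^2-R_i^n,$$
$$R_i^n=\int_{x_i^n}^{x_i^{n+1}}[D_i(x_i^n)-D_i(s)]\,ds .$$
Since $\tau_0^{n+1}=\tau_N^{n+1-m}$, all the squares cancel in the increment of $V_n$, and
$$V_{n+1}-V_n=-\sum_iR_i^n\le0 . \tag{6}$$
The sign holds because $D_i$ is nonincreasing. Monotonicity of $\Delta_i$ plays no role.

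More precisely, let $0<\ell\le h_i'\le L$ for all $i$. As $D_i$ is monotone and $L$-Lipschitz,
$$R_i^n\ge\frac{(d_i^{n+1}-d_i^n)^2}{2L}. \tag{7}$$
If both lags are positive, we also have
$$R_i^n\ge\frac{\ell}{2}(x_i^{n+1}-x_i^n)^2. \tag{8}$$
The sequence $V_n$ is bounded, so $d_i^{n+1}-d_i^n\to0$. By (3) and (4), $\tau_i^n-\tau_{i-1}^n\to0$ and $P_{n+1}-P_n\to0$.

Consider large $n$ for which $P_n-\sigma/m$ exceeds a fixed positive number. Some unit then has a lag bounded away from zero. There $D_i$ has a Lipschitz inverse, so the interval of that unit changes by $o(1)$ over any bounded number of cycles. Hence
$$\tau_j^{n+k}-P_n=o(1)\quad\text{for all } j \text{ and bounded } k. \tag{9}$$

The third part shows that $P_n$ converges, by a length estimate of the kind introduced by Łojasiewicz [12]. Suppose it does not. The values of the $g_i$ at $0$, $c_i$, $T_i$ and the zeros of $g_i'$ form a compact null set, by Sard's lemma for $C^1$ functions of one variable. Choose a closed interval $J'$ that avoids this set and lies strictly between $\liminf P_n$ and $\limsup P_n$. Choose also a closed interval $J$ of positive length in its interior. Over $J'$, each $g_i$ has finitely many $C^1$ inverse branches, with disjoint images.

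There are infinitely many stretches of consecutive $n$ during which $P_n$ stays in $J$ and crosses it, up to $o(1)$, in steps of size $o(1)$. By (3) and (9), during a late stretch each unit stays on one branch, $x_i=\xi_i(\tau_i)$. Passing to a subsequence, we may assume the branches are the same in all stretches. At least one of them has positive lag.

Let $y_n$ be the vector of the intervals appearing in (5), let $\mathbf 1=(1,\dots,1)$, and put $\delta_i(\tau)=\tau-\xi_i(\tau)$. Then $V_n=V(y_n)$ for a $C^1$ function $V$. Equation (4) reads $C(y_n)=0$, where
$$C=\sum_k\tau_N^{n-k}-\sum_i\delta_i(\tau_i^n)-\sigma .$$
For each $P\in J$ the vector $P\mathbf 1$ is a limit of vectors $y_n$, so $C(P\mathbf 1)=0$. Differentiation gives
$$d(V-PC)=\sum_k(\tau_N^{n-k}-P)\,d\tau_N^{n-k}-\sum_i(\tau_i^n-P)\,\delta_i'(\tau_i^n)\,d\tau_i^n .$$
Using $K$ for constants independent of the stretch, we obtain
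$$|V(y)-V(P\mathbf 1)|\le K|y-P\mathbf 1|^2\quad\text{whenever } C(y)=0 .$$
Taking $y=P'\mathbf 1$ shows that $V(P\mathbf 1)$ has a constant value $V_*$ on $J$. Thus $e_n=V_n-V_*$ satisfies $|e_n|\le K|y_n-P_n\mathbf 1|^2=o(1)$ on the stretches.

Now set $\rho_n=(e_{n-m}-e_n)^{1/2}$. By (6) and (7), each change of a lag during these $m$ steps is at most $K\rho_n$. By (3) and (4), the same bound holds for the differences between intervals of neighboring units and for $|P_n-P_{n-m}|$. By (8), it also holds for the changes in the interval of a unit with positive lag. Hence $|y_n-P_n\mathbf 1|\le K\rho_n$, and both $|e_n|$ and $|e_{n-m}|$ are at most $K\rho_n^2$. With $\psi(e)=\operatorname{sgn}(e)\sqrt{|e|}$, it follows that
$$\psi(e_{n-m})-\psi(e_n)=\int_{e_n}^{e_{n-m}}\frac{de}{2\sqrt{|e|}}\ \ge\ K^{-1}|P_n-P_{n-m}| .$$
Sum this along a stretch in steps of $m$. The left side telescopes to $o(1)$, while the right side is at least $K^{-1}|J|-o(1)$. This is a contradiction.

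So $P_n$ has a limit $P$. If $P>\sigma/m$, all intervals converge to $P$ by (9). If $P=\sigma/m$, then $\sigma>0$ and all lags tend to zero. Should some $\phi_i^\star$ equal 1 in that case, then $\tau_i^n\to T_i$, and again all intervals converge.

Finally, when the intervals converge, the steps of $x_i^n$ tend to zero by (3). Its limit set is then a connected subset of $g_i^{-1}(P)$. This is a point unless $\Delta_i$ is constant on a subinterval. Theorem 1 is proved for class (I).

In the fourth part, for class (II), we must allow cycles with any number of pulses. We use a family of functionals, in the spirit of those employed for forward-backward diffusion [13]. Set $T_i=1$ and extend $\Delta$ periodically, so that $h$ becomes an increasing bi-Lipschitz map of the line. Every interval is at least $\phi_0$, since no pulse advances a phase below $\phi_0$.

For a given unit, let $X_n$ be its unwrapped phase just before its $n$th pulse, minus $n$. Let $1-u_n$ be the time until the next pulse. Then
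$$X_{n+1}=h(X_n)-u_n .$$
Let $\eta\ge0$ be convex and 1-Lipschitz, with $\eta(0)=0$ and right derivative $\eta'$. Put $W(X)=\int_0^X\eta'(\Delta(s))\,ds$. Since $h$ and $\eta'$ are nondecreasing,
$$\begin{aligned}0\le R_n^\eta&\equiv\int_{X_n}^{X_{n+1}}\big[\eta'(h(s)-s)-\eta'(h(X_n)-s)\big]ds\\&=W(X_{n+1})-W(X_n)+\eta(u_n)-\eta(\Delta(X_n)).\end{aligned} \tag{10}$$

We sum (10) over all units and all pulses up to a time $t$. To do so, regard the initial phases as produced by pulses at time 0, and close the record of each unit with a fictitious pulse at $t$. Count the unfinished cycles at both ends as cycles.

The function $W$ is linear plus periodic, and is the same for all units. Up to a constant and a bounded term, the final values of $X$ add up to the number of pulses in transit, which is bounded. So the $W$ terms have a bounded sum.

A cycle whose pulses cause shifts $b_1,\dots,b_k$ lasts $1-\sum b_j$. Therefore, apart from a bounded number of bounded errors at the two ends, the $u_n$ of a unit are the sums $\sum b_j$ over distinct cycles of its predecessor. We obtain, with $K$ independent of $t$,
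$$\sum R_n^\eta\le K+\sum_{\rm cycles}\Big[\eta\Big(\sum_jb_j\Big)-\sum_j\eta(b_j)\Big]_+ . \tag{11}$$

First take $\eta_1(u)=\max(-u,0)$. This function is subadditive, so $\sum R_n^{\eta_1}$ is bounded. Consider two successive pulses within one cycle, received at phases $\alpha$ and $\beta$. Between them $X$ moves from $\alpha$ to $\beta-1$, up to a common integer. By (10), the dissipation $R^{\eta_1}$ of this step is at least the measure of
$$\{s\in(\beta-1,\min(\alpha,h(\alpha))):\Delta(s)<0\}.$$
If $\Delta(\alpha)>0$, this set contains $(0,\phi_0)$. If $\Delta(\beta)<0$, its measure is at least $|\Delta(\beta)|/\Lambda$, where $\Lambda$ is the Lipschitz constant of $\Delta$; here we use $\Delta(1)=0$.

Next take $\eta_2(u)=\sqrt{1+u^2}-1$. Adding a shift $b_j$ to a cycle raises the expression inside the bracket of (11) by at most $|b_j|$. It does not raise it at all unless the earlier shifts have a sum of the same sign as $b_j$. Charge such a negative shift to the step that precedes it. Charge such a positive shift, which is at most 1, to the step following the previous positive shift of the cycle. By the two estimates above, the brackets total at most $(\Lambda+1/\phi_0)\sum R_n^{\eta_1}$. Hence $\sum R_n^{\eta_2}$ is bounded too.

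Since $h'\ge\ell$ and $|\Delta|\le1$, a step of size $z$ has $R^{\eta_2}\ge K^{-1}\min(z^2,|z|)$. The fictitious last steps are therefore bounded, so no unit stops receiving pulses. Moreover $X_{n+1}-X_n\to0$ for every unit.

The incoming intervals of a unit thus equal $1-\Delta(X_n)+o(1)$ and vary slowly. The same is true of its own intervals. For a cycle with one pulse this is immediate. A late cycle with no pulse, or with several, requires $X$ to lie within $o(1)$ of an integer. It then has at most two pulses, $\Delta(X)=o(1)$, and its length is $1+o(1)$.

It follows that all intervals in a late window of bounded length agree up to $o(1)$. If they did not converge, they would cross infinitely often an interval $J'$ as in the third part, which avoids $g(0)=1$. During these crossings every cycle has exactly one pulse, so (3)–(9) hold. The integer $m\geq1$ is bounded by (4), and is constant along a subsequence of crossings. The third part again gives a contradiction. The convergence of $X_n$ modulo 1 follows from connectedness, as before. This completes the proof of Theorem 1.

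We now prove Theorem 2. Near a wave, the firing times obey $t_i^n=p+D_i(p-t_i^{n-1})$, with $p=t_{i-1}^n+\sigma_i$. As in the local analysis of Ref. [7], we linearize:
$$\delta t_i^n=(1-\lambda_i)\,\delta t_{i-1}^n+\lambda_i\,\delta t_i^{n-1}. \tag{12}$$
The nonzero multipliers are the roots of
$$F(z)\equiv z^m\prod_i\frac{1-\lambda_i/z}{1-\lambda_i}=1 .$$
All $\lambda_i$ are nonnegative and one is positive, so $|F|>1$ on the unit circle except at $z=1$. For $0\le\kappa<1$, the equation $F=\kappa$ therefore has no root on the circle. It has exactly $r$ roots outside, as it does for $\kappa=0$.

Because $F'(1)=Q\neq0$, a single root $z\simeq1+(\kappa-1)/Q$ reaches the circle as $\kappa\to1$. It becomes the multiplier of time translation, and it comes from outside exactly when $Q<0$. This proves the first statement.

For the second, a stable wave with $P<T_0$ attracts an open set that does not synchronize. Conversely, by Theorem 1 the intervals of any orbit tend to some $P\le T_0$. If $P=T_0$, the arrival phases tend to 0 modulo 1, so the orbit tends to synchrony.

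If $P<T_0$, all limit points of the orbit are nondegenerate waves. These are isolated solutions of (1), so they are countable and the orbit converges to one of them. If that wave is unstable, its local stable manifold is a null set. Outside the null set of orbits with simultaneous firings, the evolution across each firing is a local diffeomorphism, since $h_i'>0$. Preimages of null sets are therefore null, and so is the basin of the wave. Theorem 2 follows.

For Theorem 3(a), we may assume $m\ge1$, and all intervals tend to $P$ by Theorem 1. Each $g_i$ is now nonincreasing on $[0,c_i]$, and its minimum over $[0,T_i]$ is $c_i$.

Suppose the supremum $M$ of the late intervals exceeds $P$. It is attained by finitely many cycles, and we choose one, $\tau_i^n$, that ends last. If $d_i^n=0$, then $\tau_{i-1}^n=\tau_i^n+d_i^{n-1}\ge M$, and this cycle ends at the same instant. Since the lags cannot vanish all around the ring, by moving upstream we may assume $d_i^n>0$. The cycle $\tau_{i-1}^{n+1}$ ends later, so it is shorter than $M$. By (3), $x_i^{n+1}<x_i^n<c_i$. Then $\tau_i^{n+1}\ge M$, contrary to our choice. Hence $c_i\le\tau_i^n\le P$ at late times.

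Units with $c_i=P$ thus have interval $P$. For any other unit, $x_i^n$ eventually stays on one side of $c_i$, so its lag is always zero or always positive. Suppose that after this time some interval is below $P$, and take the last cycle attaining the minimum. A unit whose lag is always zero copies the interval of its predecessor, so we may again assume a positive lag. Now (3) gives $x_i^n<x_i^{n+1}<c_i$, whence $\tau_i^{n+1}\le\tau_i^n$, another contradiction.

All late intervals therefore equal $P$, and by (3) the orbit is a wave. Its lags are smaller than $P$ and add up to $mP$, so at least two are positive. This proves (a).

For (b), suppose first that $\Delta$ is not strictly increasing. Then $\Delta'\le0$ on some open subinterval of $(0,\phi^\star)$. For the corresponding $x$, the ratio $D/g$ is strictly decreasing, so for every large $N$ it takes a value $m/N$. This gives a wave with all $x_i$ equal and all lags in $(0,P)$. By the mean value theorem, small deviations from its firing times obey (12) exactly, with variable coefficients $\lambda\in(0,1]$. Each deviation is a convex combination of earlier ones, so their maximum modulus never grows. An open set of orbits stays near this wave forever.

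Suppose now that $\Delta$ is strictly increasing. For $\Delta>0$ and $\Delta'>0$, the conclusion is the one stated in Ref. [5]. The measure argument given there varies one phase with the incoming pulse times held fixed, although on a ring these times depend on that phase. We keep its idea that captures are permanent, and count dimensions instead.

Every interval is at least $c$. This is clear for a cycle with at most one pulse. A cycle with more contains a shorter cycle of the predecessor, so the claim follows by finite descent. Call a unit *captured* once it has fired simultaneously with its predecessor. The next pulse arrives after a time in $[c,T_0]$, so the two fire together again, and hence forever.

By (a), an orbit that does not synchronize lands on a wave, with at most $N-2$ units ever captured. There are finitely many such waves. Indeed, fix $m$ and the $k>m$ units with positive lag. Then (1) reads $(k-m)P=\sum x_i(P)$, the sum running over those units, and its right side decreases with $P$.

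Choose an integer time after the landing and after all captures. The state at that time is specified by the wave and one real parameter. Run the orbit backward, keeping track only of the units not yet captured. Every firing event involves such a unit, because the whole ring never fires at once. The phase of that unit tells how long ago the event occurred.

To undo the event, give phase 1 to the uncaptured units that fired, and apply $h^{-1}$ to those that only received a pulse. Introduce one new parameter for the phase of each unit captured in the event. For each of the countably many choices of final time and sequence of events, the $N$ initial phases are then a Lipschitz function of at most $1+(N-2)$ parameters. They form a null set, which proves (b).

For (c), integration gives
$$T_i=\ln\frac{S_i}{S_i-1},\qquad g_i(x)=\ln\frac{S_i-\varepsilon_ie^x}{S_i-1}\quad(x\le c_i).$$
Since $g_i'<0$, the pulses preserve order and $\Delta_i$ is increasing. Condition (I) reduces to $g_i(0)\le T_0$, which is (2). So (a) applies.

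Put $q_i=1/(S_i-1)$. Suppose unit $i$ has voltage $v$ at time $s$, receives pulses at times $p$, and then drifts to threshold at time $t$. In that case
$$e^t=e^s+q_i\Big[(1-v)e^s-\varepsilon_i\sum_pe^p\Big]. \tag{13}$$
A unit that fires together with its predecessor copies its firing time. Fix any finite sequence of events in which the whole ring never fires at once. By induction, each $e^t$ is a polynomial in the $q_i$ and the initial voltages, and this polynomial equals 1 at $q=0$.

An orbit that fails to synchronize has two distinct units $j,k$ with cycles $(s_j,t_j]$ and $(s_k,t_k]$ of equal length, each with one pulse and positive lag. By (13),
$$0=e^{t_j}e^{s_k}-e^{t_k}e^{s_j}=(1-\varepsilon_j)q_j-(1-\varepsilon_k)q_k+O(|q|^2).$$
The polynomial on the right is not identically zero. The exceptional currents and initial voltages thus lie in the zero sets of countably many nonzero polynomials. Fubini's theorem gives (c).

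As an illustration, consider the three regimes simulated in Ref. [5]. The increasing curve is covered by Theorem 3(b). For the constant curve, Theorem 3(a) proves that every orbit becomes exactly periodic, as was observed there. The accompanying spatial disorder is fragile. With constant curves a unit of positive lag has interval $c_i$, so if (I) holds and the $c_i$ are all different, *every* orbit synchronizes. This parallels the all-to-all result of Senn and Urbanczik [3]. For the decreasing curve, $g$ is strictly increasing on $[0,T_0]$, and (1) forces all $x_i$ to be equal. Every orbit that does not synchronize then converges to a uniform traveling wave.

Neither hypothesis on class (I) can simply be dropped. Without order preservation, take two identical excitatory units of period 1 with $D(x)=0.1+20(x-0.1)(0.3-x)$ on $[0.1,0.3]$. Their successive lags obey $x\mapsto D(x)$, which is the fully chaotic logistic map; compare the jittering waves of Ref. [9]. If instead the fastest unit has $\Delta\equiv0$ and another has a constant response below $1-T_0/T_i$, no common period is possible. The tolerance (2) differs only by the factor $1-1/S_{\max}$ from the condition $S_{\max}-S_i\le\varepsilon_iS_{\max}$, without which the synchronous solution does not exist. We have not determined what happens between these two bounds. Nor have we shown that the exceptional set in Theorem 3(a) is null for every nonidentical ring with strictly increasing curves.

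In summary, on a directed ring the preservation of phase order yields a Lyapunov function, and in classes (I) and (II) without delays it brings every orbit to a single common period. Monotonicity of the response is not needed for this. It is exactly what identical excitatory rings of all sizes need in order to select synchrony among the waves. In Peskin's model that selection survives, for almost all currents, a diversity that does not shrink as the ring grows.

---

[1] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

[2] C. S. Peskin, *Mathematical Aspects of Heart Physiology* (Courant Institute, New York, 1975), pp. 268–278.

[3] W. Senn and R. Urbanczik, SIAM J. Appl. Math. **61**, 1143 (2000); M. Akhmet, arXiv:1011.5632.

[4] A. Díaz-Guilera, C. J. Pérez, and A. Arenas, Phys. Rev. E **57**, 3820 (1998).

[5] J. M. G. Vilar and Á. Corral, *Synchronization of Short-Range Pulse-Coupled Oscillators*, arXiv:cond-mat/9807403.

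[6] F. Núñez, Y. Wang, and F. J. Doyle III, Automatica **52**, 202 (2015); H. Lyu, arXiv:1604.08381; H. Gao and Y. Wang, arXiv:1903.01651.

[7] C. C. Canavier *et al.*, Biol. Cybern. **77**, 367 (1997); R. O. Dror, C. C. Canavier, R. J. Butera, J. W. Clark, and J. H. Byrne, Biol. Cybern. **80**, 11 (1999).

[8] P. Goel and B. Ermentrout, Physica D **163**, 191 (2002).

[9] V. Klinshov *et al.*, *Embedding the dynamics of a single delay system into a feed-forward ring*, arXiv:1709.06420.

[10] J. J. Hopfield and A. V. M. Herz, Proc. Natl. Acad. Sci. USA **92**, 6655 (1995).

[11] J. Sieber and T. Kalmár-Nagy, arXiv:1101.4761.

[12] S. Łojasiewicz, in *Les Équations aux Dérivées Partielles* (CNRS, Paris, 1963), p. 87.

[13] A. Novick-Cohen and R. L. Pego, Trans. Amer. Math. Soc. **324**, 331 (1991).
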